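# A Three-Fifths Law for the Stochastic Synchronization of Cellular Oscillators Coupled by Poisson Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: Matrix inequalities can certify that a given network of genetic oscillators stays nearly synchronous under noise. They do not say how well any network could do once the molecules that carry the coupling are counted.

**Results**: We consider $N\ge2$ cells with Markov jump dynamics. They communicate through $K$ exponentially decaying signals of lifetime at least $\tau$, sensed by Poisson encounters. On average a cell has at most $\nu$ events per unit time, of which at most $\lambda\le\nu$ are encounters. For running clocks observed beyond an explicit transient, we prove that the root-mean-square timing error is at least a universal constant times
$$s_*=\max\Big\{\Big(\frac1{\nu\lambda}\Big)^{1/2},\ \Big(\frac{\tau}{\nu\lambda}\Big)^{1/3},\ \Big(\frac{\tau^2}{K\nu^2\lambda}\Big)^{1/5}\Big\},$$
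for every circuit and every directed, weighted topology. Identical cells that start in the same state and exchange pulses through a shared medium attain this error within a universal factor, for every $N$ and for times exponential in $\nu s_*$.

**Conclusion**: If $\nu$ and $\lambda$ are proportional to the system size $\Omega$ and the other parameters are fixed, the optimal error in this model is of order $\Omega^{-3/5}$. A fixed disturbance attenuation level guarantees only $\Omega^{-1/2}$. The circuit attaining the optimal order is an abstract counter tuned to the available resources.

## Background

Populations of noisy cellular clocks keep time together by exchanging molecules. Quorum sensing was proposed as a way to couple repressilators in [2], and a synchronized bacterial clock was built in [3]. In [1], Li, Chen and Aihara gave linear matrix inequalities (LMIs) under which the mean-square disagreement of genetic oscillators is at most $\gamma$ times the noise energy, and they proposed to design networks by minimizing $\gamma$. In their formulation the noise is prescribed and the coupling has no cost. In a cell, both timekeeping and coupling consist of random molecular events, and a secreted signal lingers until it is cleared. The design problem therefore leads to a more basic question: with a given supply of events, how accurately can any circuit synchronize a population?

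Limits are known for neighbouring tasks. In [4], a quartic-root law was derived for the suppression of copy-number fluctuations by arbitrary feedback, and in [5] a quartic-root law was derived for sensing a changing concentration. The precision of a single clock is constrained by its activity or dissipation [6, 7]. For coupled or entrained biochemical clocks, errors and costs have been computed within particular model classes [8, 9, 10], and timing estimators for molecular channels are studied in [11]. To our knowledge, no previous result determines the optimal synchronization error over all circuits and topologies.

This paper determines that error up to universal constants, in a model with Poisson sensing and exponential clearance, and over an exponentially wide range of observation times. We first give a lower bound that holds for every finite network, with no diffusion, weak-coupling or mean-field approximation. We then construct a leaderless quorum-sensing network that attains it from a common initial state. Notations are collected in Appendix A, and the proofs are in Appendices B–D.

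## Results

### Theoretical Results

Cell $i=1,\dots,N$ has a state $X_i(t)$ in a countable set, for example its vector of copy numbers. There are $K$ signalling species, with lifetimes $\tau_k\ge\tau>0$. A cell undergoes two kinds of *events*:

- *spontaneous reactions*, at rate $a_i(X_i)$;
- *encounters* with species $k$, at rate $y_{ik}(t)$.

At an event, the cell takes a new state and releases a burst $b\in[0,\infty)^K$, possibly zero. These are drawn from a discrete distribution that depends arbitrarily on the cell, the type of event and the old state. The encounter rates are
$$y_{ik}(t)=y_{ik}(0)e^{-t/\tau_k}+\sum_{j=1}^N G^k_{ij}z_{jk}(t),\qquad z_{jk}(t)=\sum_{\text{bursts } b \text{ of cell } j \text{ at } v<t} b_k\,e^{-(t-v)/\tau_k}.\tag{1}$$
The weights $G^k_{ij}\ge0$ and the initial distribution are arbitrary. To exclude explosions we assume that the $a_i$, the bursts and the $y_{ik}(0)$ are bounded. These bounds enter none of the results.

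The cells need not be identical, and their internal kinetics may have Hill or any other form. Equation (1) says that encounter rates are proportional to concentrations and that clearance is of first order. It is exact if each burst contains a Poisson number of molecules, each of which is independently captured or degraded after an exponential time.

Let $r_i=a_i(X_i)+\sum_ky_{ik}$ be the total event rate of cell $i$. For $0<\lambda\le\nu$, the network has *budget* $(\nu,\lambda)$ on $[0,H]$ if
$$\frac1{NH}\sum_i\mathbf E\int_0^H r_i\,dt\le\nu,\qquad \frac1{NH}\sum_{i,k}\mathbf E\int_0^H y_{ik}\,dt\le\lambda.\tag{2}$$
Only averages are restricted, so very active pacemakers and very large occasional pulses are allowed. An encounter is counted even if the cell ignores it.

A *readout* is a function $\theta_i(t)=\varphi_i(X_i(t))$ of a cell's state. A phase is a readout in $\mathbb R/T\mathbb Z$, where $T$ is the nominal period, and $T=\infty$ stands for an unwrapped real phase. Stopped clocks agree perfectly, so a definition of synchronization must also require the clocks to run.

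*Definition 1*: Let $0<\varepsilon\le T/40$. The network is *$\varepsilon$-synchronous* on $[0,H]$ if it has phases satisfying
$$\big\langle\mathbf E|\theta_i(t)-\theta_j(t)|^2\big\rangle\le\varepsilon^2,\qquad\big\langle\mathbf E|\theta_i(t+20\varepsilon)-\theta_i(t)-20\varepsilon|^2\big\rangle\le\varepsilon^2,\tag{3}$$
where $\langle\cdot\rangle$ averages over $t\in[0,H]$ and over pairs $i\ne j$.

The first quantity is a pairwise mean-square error, as in [1]. The second condition is mild by itself: an uncoupled Poisson counter of rate $\nu$ satisfies it for $\varepsilon\ge20/\nu$.

The results are expressed through the time scale
$$s_*=\max\Big\{\Big(\frac1{\nu\lambda}\Big)^{1/2},\ \Big(\frac{\tau}{\nu\lambda}\Big)^{1/3},\ \Big(\frac{\tau^2}{K\nu^2\lambda}\Big)^{1/5}\Big\}.\tag{4}$$
Note that $\nu s_*\ge1$. The three terms have a heuristic explanation. A clock making $\nu$ steps per unit time drifts by $s$ in a time $L=\nu s^2$. Suppose the $\lambda L$ molecules available during this time are sent as one pulse.

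1. The pulse must deliver a molecule, so $\lambda L\gtrsim1$.
2. It must deliver one within time $s$ of its release, so $\lambda Ls/\tau\gtrsim1$.
3. These early arrivals must stand out against molecules left from older pulses, so $\lambda Ls/\tau\gtrsim\sqrt{\lambda s/K}$.

Our first result shows that no scheme does better. Let $X^{i,s}(t)$ be the network state $X(t)$ with its $i$th component replaced by $X_i(t+s)$. Let $\langle\cdot\rangle'$ be the average in (3) with $t$ restricted to $[H/4,H/2]$.

*Proposition 1*: Consider any network with budget $(\nu,\lambda)$ on $[0,H]$, where $H\ge4(\tau+\nu s_*^2)$. For $0<s\le s_*$,
$$\big\langle d_{TV}\big(X^{i,s}(t),X(t)\big)\big\rangle'\le C(s/s_*)^{1/4}.\tag{5}$$
Consequently, for any readouts in a common metric space and any $\rho>0$,
$$\big\langle\mathbf P(|\theta_i(t+s)-\theta_i(t)|>2\rho)\big\rangle'\le2\big\langle\mathbf P(|\theta_i(t)-\theta_j(t)|>\rho)\big\rangle'+C(s/s_*)^{1/4}.\tag{6}$$
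If the network is $\varepsilon$-synchronous on $[0,H]$, then $\varepsilon\ge cs_*$. The constants $c,C>0$ are universal.

Inequality (6) needs no notion of phase. For any observable, such as a protein level, it says that cells typically differ from one another by at least half of what one cell changes during a small fixed fraction of $s_*$. It applies equally to periodic, excitable and chaotic dynamics. The proof is given in Appendix C.

### An Example

We now construct a network that reaches this limit. All cells are identical and share one medium, so $G^k_{ij}=1/N$ and $\tau_k=\tau$ for all $i,j,k$. The species are labelled modulo $K$.

Choose the unit of time so that $\nu=2$. Let $\delta\le1/2$ be a small universal constant and $C_0$ a large one, both fixed in Appendix D. Let $n$ be the least multiple of $4$ with $\sqrt n\ge C_0(s_*+\log(2+H))$, and put
$$\sigma=\sqrt n,\qquad d=\lceil\sigma/\delta\rceil,\qquad h=\frac{\lambda n}{4\tau}.\tag{7}$$
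For $C_0$ large we have $d\le n/100$.

Let $\psi$ be the trapezoid that rises linearly from $0$ to $1$ on $[n/4,\,n/4+2d]$, stays at $1$ until $n/2-d$, and falls linearly to $0$ at $n/2+d$. It vanishes elsewhere. Define the response curve
$$Z(p)=\psi(p)/\tau-\psi'(p),\qquad\text{where }\ \psi'(p)=\psi(p+1)-\psi(p).\tag{8}$$

Each cell holds an integer counter $c_i=jn+p$, with $0\le p<n$, and an accumulator $S_i$. Initially all counters, accumulators and signals are zero. The rules are as follows.

1. At rate $1$ the counter increases by one. We call this a *tick*.
2. When $p$ reaches $n/2$, the cell releases a burst $h$ of species $j\bmod K$.
3. An encounter with species $j\bmod K$ adds $Z(p)$ to $S_i$. Other encounters have no effect.
4. When $p$ reaches $3n/4$, the counter is advanced by the *correction* $J_i=\min\{d,\max\{0,\lfloor dS_i/h\rfloor\}\}$, and $S_i$ is reset to zero.

The phase is $\theta_i=c_i\bmod T$. There is no leader, an isolated cell keeps running, and the rules do not depend on $N$.

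The curve (8) undoes the clearance in (1). Up to a martingale, the accumulator is a sum of the new bursts weighted by $\psi$, and molecules left from older pulses cancel. Thus $S_i/h$ estimates the fraction of the population that fired before cell $i$. Cells that lag receive larger corrections.

*Proposition 2*: For all $N\ge2$, $K\ge1$, $0<\lambda\le\nu$ and $\tau,H>0$, this network has budget $(\nu,\lambda)$ on $[0,H]$. In the original time units, it is $\varepsilon$-synchronous on $[0,H]$ whenever
$$C\Big(s_*+\frac{\log(2+\nu H)}{\nu}\Big)\le\varepsilon\le\frac T{40},$$
where $C$ is universal.

The proof is given in Appendix D.

### Synthesis

The molecular counterpart of the design rule of [1] is
$$\varepsilon_{\rm opt}=\inf\{\varepsilon:\ \text{some network (1) satisfies (2) and (3)}\},$$
where the infimum is over circuits, topologies, readouts and initial conditions. Propositions 1 and 2 immediately give its order.

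*Theorem*: There are universal constants $c,C>0$ such that, for all $N\ge2$, $K\ge1$, $\tau>0$ and $0<\lambda\le\nu$,
$$c\,s_*\le\varepsilon_{\rm opt}\le C\,s_*,$$
provided that $T\ge40Cs_*$ and $4(\tau+\nu s_*^2)\le H\le\nu^{-1}e^{3\nu s_*}$.

This range of $H$ is never empty, because $\nu\tau\le(\nu s_*)^3$. Comparing the terms of (4) gives three regimes.

| Regime | Limiting factor | $s_*$ |
|---|---|---|
| $\nu\lambda\tau^2\le1$ | too few molecules | $(\nu\lambda)^{-1/2}$ |
| $\nu\lambda\tau^2\ge1$ and $\lambda^2\tau\le K^3\nu$ | spread of arrival times | $(\tau/(\nu\lambda))^{1/3}$ |
| $\lambda^2\tau\ge K^3\nu$ | background of old molecules | $(\tau^2/(K\nu^2\lambda))^{1/5}$ |

Within the last regime, halving $s_*$ by signalling alone takes 32 times as many molecules. Using more than about $(\lambda^2\tau/\nu)^{1/3}$ species brings no further gain. Under the conditions of the theorem, no topology or division of labour improves on identical cells in a shared medium by more than a constant factor.

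Now let $\nu$ and $\lambda$ be proportional to $\Omega$, and fix $K$, $\tau$, $T$ and $H>4\tau$. For large $\Omega$ the last regime applies and the conditions of the theorem hold. Hence
$$\varepsilon_{\rm opt}\asymp\Omega^{-3/5},\quad\text{uniformly in } N.$$
If the number of species is unrestricted, the order becomes $\Omega^{-2/3}$. For comparison, molecular noise in concentrations has intensity of order $\Omega^{-1/2}$, so a fixed attenuation level $\gamma$ guarantees an error of that order. The improved exponent is attained by sending pulses more often as $\Omega$ grows, at intervals of order $\nu s_*^2\asymp\Omega^{-1/5}$.

## Conclusion and Outlook

For cells that sense exponentially decaying signals by Poisson encounters, the best synchronization error is determined, up to universal constants and over the stated range of times, by four quantities: the event rate, the encounter rate, the signal lifetime and the number of signalling species.

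Several questions remain. (I) The construction starts from a common state, as in the definition of [1], and its error bound contains a term logarithmic in $H$. We do not prove attainability for infinite times or from arbitrary initial states. (II) The circuit is a counter with countably many states, and releasing a burst counts as one event. How closely a few genes can approach it is open. (III) We have not treated transport delays, exact counting of non-Poisson bursts, or budgets in which ignored encounters are free. (IV) The constants have not been optimized.

## Method

All results are proved analytically. Besides standard martingale inequalities, we use the following fact about point processes [12]. Suppose that finitely many event types $e$ have predictable intensities $\alpha_e(u)$, bounded by a constant times one plus the number of earlier events, and that marks are drawn from given discrete distributions. Then there is a unique non-explosive law. Given the initial condition, its density with respect to Lebesgue measure on event times and counting measure on types and marks is
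$$\prod_{\text{events}}\big[\alpha_e(u)\times\text{probability of the mark}\big]\ \exp\Big(-\int\sum_e\alpha_e(u)\,du\Big).\tag{9}$$

Several ideas come from earlier work. Shifting one clock against the others is the classical method for lower bounds in distributed clock synchronization [13]. Rescaling reaction rates underlies the kinetic uncertainty relation [6]. Lemma 1 is a version of the Hellinger-process bounds of [14]. The advantage of sharp pulses for Poisson timing is known in optics [15], and pulse coupling with deferred corrections appears in [16].

## Appendices

### A. Notations

The letters $c$ and $C$ denote positive universal constants that may change between lines. We write $|\theta-\theta'|$ for distance in the space of readouts, and $d_{TV}$ for the total variation distance between laws, with values in $[0,1]$. For a function $z$, $A_z(W)$ is the sum of its upward jumps in the interval $W$. We put $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$ and $0/0=0$.

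### B. Two auxiliary estimates

*Lemma 1*: Let $P$ and $Q$ be laws of the form (9) with the same initial and mark distributions, and with intensities $\alpha$ and $\tilde\alpha$. Put $\Phi=\int\sum_e(\sqrt{\alpha_e}-\sqrt{\tilde\alpha_e})^2du$. Then
$$d_{TV}(P,Q)\le3\big(\mathbf E_P\sqrt\Phi\big)^{1/2}.$$

*Proof*: Fix $a>0$. Let $Q_a$ have the intensities $\tilde\alpha$ until the running integral defining $\Phi$ first exceeds $a$, and $\alpha$ afterwards.

By (9), the geometric mean of the densities of $P$ and $Q_a$ equals $e^{-\min(\Phi,a)/2}$ times a probability density, namely the one whose intensities are the geometric means. The Hellinger affinity is therefore at least $e^{-a/2}$, and $d_{TV}(P,Q_a)\le\sqrt{1-e^{-a}}\le\sqrt a$.

The densities of $Q$ and $Q_a$ agree on $\{\Phi\le a\}$. Hence $d_{TV}(Q,Q_a)\le Q_a(\Phi>a)\le P(\Phi>a)+\sqrt a$. Thus $d_{TV}(P,Q)\le2\sqrt a+\mathbf E_P\sqrt\Phi/\sqrt a$, and optimizing over $a$ gives the result. ∎

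The next lemma is the source of the fifth root. A signal that can fall only slowly cannot often rise by a large relative amount.

*Lemma 2*: Let $z\ge0$ be left-continuous, with finitely many upward jumps, and let it decay exponentially with a fixed lifetime $\ge\tau$ between jumps.

(a) We have $A_z((0,H-\tau])\le\frac2\tau\int_0^Hz\,du$, and the same holds for $\sqrt z$.

(b) Let $W=(t_0,t_1]$ and $s>0$. Let $D_z(u)$ be the part of $z(u)$ due to jumps at times $v\in W$ with $0<u-v\le s$. Put
$$I(z)=\int_W\frac{\min\{z,\,D_z+sz/\tau\}^2}{z}\,du.$$
Then
$$I(z)\le\int_Wz,\qquad I(z)\le sA_z(W)+\frac s\tau\int_Wz,$$
and if $|W|\le2\tau$,
$$I(z)\le60\,s\,A_{\sqrt z}(W)^2+\frac{2s^2}{\tau^2}\int_Wz.$$

*Proof*: (a) A jump of size $a$ at a time $\le H-\tau$ contributes at least $a\tau(1-e^{-1})\ge a\tau/2$ to the integral. The function $\sqrt z$ also satisfies the hypotheses, with twice the lifetime.

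(b) Write $A=A_z(W)$. The integrand is at most $\min\{z,D_z+sz/\tau\}$, and $\int_WD_z\le sA$. This gives the first two bounds.

For the third, let $z_0=z(t_0+)$. For $u\in W$ we have $z(u)\ge e^{-2}(z_0+A_z((t_0,u)))$ and $D_z(u)\le A_z((t_0,u))$. Therefore $D_z/z\le e^2A/(z_0+A)$, and
$$\int_WD_z^2/z\le e^2sA^2/(z_0+A).$$
Since $z$ and its right limits are at most $z_0+A$ on $W$, a jump of size $a$ raises $\sqrt z$ by at least $a/(2\sqrt{z_0+A})$. Hence $A^2/(z_0+A)\le4A_{\sqrt z}(W)^2$. Finally, the integrand of $I(z)$ is at most $2D_z^2/z+2s^2z/\tau^2$, and $8e^2<60$. ∎

### C. Proof of Proposition 1

Fix a cell $i$ and a time $t\in[H/4,H/2]$. Put
$$q=s/s_*,\qquad L=\nu ss_*,\qquad\eta=s/L\le1,\qquad t_0=t-L,\qquad W=(t_0,t+s].$$
Then $|W|\le2L$, and the assumption on $H$ gives $W\subset(0,H-\tau]$.

**Step 1: a law that is causal for two time coordinates.** We want to run cell $i$ ahead of the others by $s$. Doing this directly could place an effect before its cause, so we use an intermediate law.

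Give each time $u$ at each cell a second label $u^*$. At cell $i$, for $u\in W$, set $u^*=t_0+(u-t_0)/(1+\eta)$. In all other cases set $u^*=u$. Then $0\le u-u^*\le s$, and at cell $i$ the time $t+s$ has label $t$.

Consider a burst released at time $v$ and a receiver at time $u$. The burst has two ages, $u-v$ and $u^*-v^*$, where each label is taken at the cell concerned. These ages differ by at most $s$. Define
$$\tilde y_{lk}(u)=y_{lk}(0)e^{-u/\tau_k}+\sum_jG^k_{lj}\sum_{\text{bursts of }j}b_k\,e^{-\max(u-v,\;u^*-v^*)/\tau_k}\,\mathbf 1\{v<u,\ v^*<u^*\}.\tag{10}$$
This expression is predictable in either coordinate. In either coordinate it is at most the signal given by (1).

Let $P$ be the law of the network. Let $Q$ be the law on $[0,t+s]$ obtained by replacing the encounter rates with (10). Under $Q$, events of cells $j\ne i$ after time $t$ affect neither cell $i$ nor anything up to time $t$. Erasing them therefore gives the law (9) in which those cells are switched off at $t$.

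Now replace all remaining event times by their labels, and call the resulting law on $[0,t]$ $Q^*$. Changing variables in (9) produces one factor $1+\eta$ for each event of cell $i$ after $t_0$, and the same factor in its integrated intensity. So $Q^*$ is again of the form (9). Its intensities are the spontaneous rates and (10), with those of cell $i$ multiplied by $1+\eta$ on $(t_0,t]$.

The vector $X^{i,s}(t)$ under $Q$ has the same law as $X(t)$ under $Q^*$. Hence
$$d_{TV}(X^{i,s}(t),X(t))\le d_{TV}(P|_{[0,t+s]},Q)+d_{TV}(P|_{[0,t]},Q^*).\tag{11}$$

**Step 2: the cost of each comparison.** We treat both terms of (11) together, each in its own time coordinate.

A term of (1) is changed in (10) only if $u>t_0$ and its sender or receiver is $i$. It is deleted only if it comes from a burst after $t_0$ of age at most $s$. Otherwise it is multiplied by a factor in $[e^{-s/\tau},1]$. Writing $m_z=\min\{z,D_z+sz/\tau\}$, we obtain
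$$0\le y_{ik}-\tilde y_{ik}\le m_{y_{ik}},\qquad0\le y_{lk}-\tilde y_{lk}\le G^k_{li}\,m_{z_{ik}}\quad(l\ne i).$$

Let $o_{ik}=\big(\sum_lG^k_{li}\big)z_{ik}$ be the total output of cell $i$ in species $k$. Since $(\sqrt y-\sqrt{\tilde y})^2\le(y-\tilde y)^2/y$ and $y_{lk}\ge G^k_{li}z_{ik}$,
$$\sum_{l\ne i}\big(\sqrt{y_{lk}}-\sqrt{\tilde y_{lk}}\big)^2\le\sum_lG^k_{li}\frac{m_{z_{ik}}^2}{z_{ik}}=\frac{m_{o_{ik}}^2}{o_{ik}}.$$
Thus, whatever the topology, only the $2K$ signals $\mathcal S_i=(y_{ik},o_{ik})_{k\le K}$ matter.

For $\tilde\alpha\le\alpha$ we have $(\sqrt\alpha-\sqrt{(1+\eta)\tilde\alpha})^2\le2(\sqrt\alpha-\sqrt{\tilde\alpha})^2+\eta^2\alpha$. In both comparisons, the quantity $\Phi$ of Lemma 1 is therefore at most
$$\Phi_{i,t}=\eta^2\int_Wr_i\,du+2\sum_{z\in\mathcal S_i}I(z).\tag{12}$$
This is a functional of the original network, and all expectations below are under $P$.

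**Step 3: averaging.** Since $\sum_io_{ik}\le\sum_ly_{lk}$, the budget (2) and the Cauchy–Schwarz inequality give
$$\frac1{NH}\sum_i\sum_{z\in\mathcal S_i}\mathbf E\int_0^Hz\le2\lambda,\qquad\frac1{NH}\sum_i\sum_{z\in\mathcal S_i}\mathbf E\int_0^H\sqrt z\le2\sqrt{K\lambda}.$$
A given time lies in $W$ for at most a fraction $8L/H$ of the values of $t$. The first term of (12) thus has average at most $8\eta^2\nu L=8q$.

Write $\mathcal I=\sum_{z\in\mathcal S_i}I(z)$. Lemma 2 gives
$$\langle\mathbf E\,\mathcal I\rangle'\le C\lambda L,\qquad\langle\mathbf E\,\mathcal I\rangle'\le C\lambda Ls/\tau.$$
If $L\le\tau$, we take square roots in its third bound before averaging. Using $s\le L$,
$$\langle\mathbf E\sqrt{\mathcal I}\rangle'\le C\sqrt s\,\Big\langle\mathbf E\sum_{z\in\mathcal S_i}A_{\sqrt z}(W)\Big\rangle'+C\frac s\tau\sqrt{\lambda L}\le C\frac L\tau\sqrt{K\lambda s}.$$
If $L>\tau$, the same final bound follows from $\langle\mathbf E\,\mathcal I\rangle'\le C\lambda Ls/\tau$. Consequently
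$$\big(\langle\mathbf E\sqrt{\mathcal I}\rangle'\big)^2\le C\min\{\lambda L,\ \lambda Ls/\tau,\ K\lambda L^2s/\tau^2\}.$$
According as the first, second or third term of (4) is largest, the corresponding entry of this minimum equals $q$, $q^2$ or $q^3$. Hence $\langle\mathbf E\sqrt{\Phi_{i,t}}\rangle'\le C\sqrt q$. Lemma 1, (11) and Jensen's inequality now give (5).

**Step 4: consequences.** If $|\theta_i(t+s)-\theta_i(t)|>2\rho$, then $|\theta_i(t)-\theta_j(t)|>\rho$ or $|\theta_i(t+s)-\theta_j(t)|>\rho$. For $j\ne i$, the probabilities of the last two events differ by at most $d_{TV}(X^{i,s}(t),X(t))$. This proves (6).

Suppose that (3) holds. If $20\varepsilon>s_*$ there is nothing to prove. Otherwise apply (6) with $s=20\varepsilon$ and $\rho=5\varepsilon$. Restricting the time average multiplies the bounds in (3) by at most $4$. Since $20\varepsilon\le T/2$, the event $|\theta_i(t+s)-\theta_i(t)|\le10\varepsilon$ implies $|\theta_i(t+s)-\theta_i(t)-s|\ge10\varepsilon$. Chebyshev's inequality then gives
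$$1-\tfrac4{100}\le2\cdot\tfrac4{25}+C(20\varepsilon/s_*)^{1/4},$$
so $\varepsilon\ge cs_*$. ∎

### D. Proof of Proposition 2

We use the units $\nu=2$, so $\lambda\le2$ and $s_*\ge1/2$. Until $\delta$ is fixed in Step 4, the constants $C$ depend on neither $\delta$ nor $C_0$. The constant $C_0$ is chosen last.

**Step 1: budget and running condition.** Each burst of a cell requires at least $n/2$ further ticks, and so does each correction. A burst causes on average at most $h\tau/N$ encounters at each cell. The mean encounter rate is thus at most $2h\tau/n=\lambda/2$, and the mean event rate is at most $2$. This proves (2).

In an interval of length $u$, a cell has a Poisson number $\Pi$ of ticks, with mean $u$, and at most $1+2\Pi/n$ corrections. Hence
$$\big(\mathbf E|c_i(t+u)-c_i(t)-u|^2\big)^{1/2}\le\sqrt u+d+(u+1)/50.$$
For $u=20\varepsilon$ and $\varepsilon\ge Cd$, this gives the second inequality of (3). It remains to bound the first quantity in (3) by a universal multiple of $d^2$.

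**Step 2: rounds.** We divide time into rounds $(t_j,t_{j+1}]$, starting from $t_0=0$. Each cell is called *regular* until it is declared *lost*, which is permanent. This bookkeeping does not affect the dynamics.

At time $t_j$, put $x_i=c_i(t_j)-jn$ for the regular cells, and let $\mu$ be the lower median of these numbers. Cells with $|x_i-\mu|>n/100$ are declared lost. We call this *test $j$*. Set $t_{j+1}=t_j+n-\mu$.

During the round, let $\xi_i(u)$ be the number of ticks of cell $i$ in $(t_j,u]$ minus $(u-t_j)$. A regular cell is declared lost as soon as $|\xi_i|\ge n/100$.

Let $B(t)$ be the number of lost cells plus the number of bursts they have released at or after their loss, up to time $t$. The bookkeeping stops at the first time $\zeta$ when $B>\delta N$.

By induction, every tested cell has $|x_i|\le3n/100$, and every round has length in $[n/2,2n]$. Indeed, a cell that stays regular through round $j$ begins it with a zero accumulator. It releases exactly one burst, of species $j\bmod K$, makes exactly one correction, and enters the next test with
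$$x_i^{\rm new}=x_i-\mu+J_i+\xi_i(t_{j+1}).\tag{13}$$

Fix a round in which the bookkeeping continues after the test. Let $\mathbf E_j$ be expectation given the history up to $t_j$, and let $R$ be the set of cells that passed, so that $|R|\ge(1-\delta)N$. Let $\bar\xi_i$ be the supremum of $|\xi_i|$ over the round. Doob's inequality and the Poisson moment generating function give
$$\mathbf E_j\,e^{4\bar\xi_i/\sigma}\le C.\tag{14}$$
For $i\in R$, let $\mathcal E_i$ be the event that test $j+1$ takes place and cell $i$ enters it as a regular cell.

**Step 3: the correction measures rank.** For $i\in R$ define
$$g_i=\frac1N\sum_{l\in R}\operatorname{sat}\Big(\frac{x_i-x_l}d\Big),\qquad w_i=J_i-\frac d2(1-g_i).$$
We claim that
$$\mathbf E_j\big[|w_i|\,\mathbf 1_{\mathcal E_i}\big]\le C\delta d.\tag{15}$$

Let $y$ be the signal of species $j\bmod K$, which is common to all cells, and let $A$ be its cumulative jumps. Put $p(u)=c_i(u)-jn$. Let $\Pi^0$ and $\Pi^1$ count the ticks of cell $i$ and its encounters with this species.

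On $\mathcal E_i$, the function $\psi(p)$ vanishes at both ends of the round and on both sides of the correction. The product rule for $\psi(p)\,y$ therefore gives
$$0=\int y\,\psi'(p(u-))\,d\Pi^0-\frac1\tau\int\psi(p)\,y\,du+\int\psi(p(u))\,dA,$$
with integrals over the round. This identity includes the cell's own burst, at which $p$ and $A$ jump together. By (8), the accumulator used for the correction is
$$S_i=\int Z(p(u-))\,d\Pi^1=\int\psi(p(u))\,dA+M,\tag{16}$$
where
$$M=\int y\,\psi'(p(u-))\,(d\Pi^0-du)+\int Z(p(u-))\,(d\Pi^1-y\,du).$$
We stop $M$ at $\zeta$ or at the loss of cell $i$, which does not change it on $\mathcal E_i$.

*The martingale term.* Before $\zeta$, regular cells add at most $h$ to $y$ in each of the rounds $j,j-K,j-2K,\dots$, and nothing in the others. Lost cells add at most $\delta h$ in all. Hence
$$y\le2h+h\sum_{m\ge0}e^{-mKn/(2\tau)}\le3h+\lambda/K=:Y.$$
Also $\int y\,du\le\tau(Y+2h)\le2\tau Y$ over the stopped round.

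There are $4d$ positions at which $|\psi'|=1/(2d)$, and $\psi'=0$ elsewhere. Each position is occupied for a mean time at most $1$, so $\mathbf E_j\int\psi'^2du\le1/d$. The two parts of $M$ have no common jumps, and $Z^2\le2/\tau^2+2\psi'^2$. Thus
$$\mathbf E_jM^2=\mathbf E_j\int(y^2\psi'^2+Z^2y)\,du\le\frac{Y^2+2Y}d+\frac{4Y}\tau.$$
Substituting (7), and using $\lambda/K\le2$, $d\ge\sigma$ and $\sigma\ge C_0s_*$, we obtain
$$\frac{\mathbf E_jM^2}{h^2}\le C\Big(\frac1\sigma+\frac1{\lambda\sigma^2}+\frac\tau{\lambda\sigma^3}+\frac{\tau^2}{K\lambda\sigma^5}\Big)\le\frac C{C_0}\le\delta^2\tag{17}$$
for $C_0$ large. The three terms of (4) reappear here.

*The main term.* On $\mathcal E_i$, suppose cell $l$ is regular throughout the round and releases its burst at time $v$. Then
$$p(v)=n/2+x_i-x_l+\xi_i(v)-\xi_l(v),$$
which lies within $n/25$ of $n/2$. In this range $\psi(n/2+x)=\frac12(1-\operatorname{sat}(x/d))$. At most $\delta N$ cells are not regular throughout the round, and together they release at most $\delta N$ bursts in it. Hence
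$$\Big|\frac1h\int\psi\,dA-\frac{1-g_i}2\Big|\le2\delta+\frac1{2d}\Big(\bar\xi_i+\frac1N\sum_l\bar\xi_l\Big).\tag{18}$$

Since $\frac d2(1-g_i)\in[0,d]$, the clipping in rule 4 cannot increase the error. Rounding adds at most $1$. Now (14), (16)–(18) and $1\le\sigma\le\delta d$ give (15).

**Step 4: a Lyapunov function.** Put $\beta=\delta/d$ and
$$V_j=\frac1{N^2}\sum_{i,l\text{ entering test }j}\cosh\beta(x_i-x_l),$$
with $V_j=0$ if test $j$ does not take place. Let $\hat V\le V_j$ be the same sum over $R$.

Take $i,l\in R$ and write $x=x_i-x_l$. On $\mathcal E_i\cap\mathcal E_l$, by (13), this difference changes by
$$\Delta=-\tfrac d2(g_i-g_l)+w_i-w_l+\xi_i(t_{j+1})-\xi_l(t_{j+1}),\qquad|\Delta|\le d+\bar\xi_i+\bar\xi_l.$$
Taylor's formula gives
$$\cosh\beta(x+\Delta)\le\Big[\cosh\beta x-\tfrac\delta2(g_i-g_l)\sinh\beta x\Big]+\Big(\beta(|w_i|+|w_l|+\bar\xi_i+\bar\xi_l)+\beta^2\Delta^2e^{\beta|\Delta|}\Big)\cosh\beta x.$$
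The square bracket is nonnegative and is known at time $t_j$. By (14) and (15), the factor in parentheses has conditional expectation at most $C_1\delta^2$ on $\mathcal E_i\cap\mathcal E_l$, with $C_1$ universal. Summing,
$$\mathbf E_jV_{j+1}\le(1+C_1\delta^2)\hat V-\tfrac\delta2\,\Gamma,\qquad\Gamma=\frac1{N^2}\sum_{i,l\in R}(g_i-g_l)\sinh\beta(x_i-x_l).$$

To bound $\Gamma$, let $f(x)=\max\{\cosh\beta x-2,0\}$. Then $f(x)\le|\sinh\beta x|$, and $f$ vanishes on $[-d,d]$. If $x_i\ge x_l$, every $k\in R$ contributes a nonnegative amount to $g_i-g_l$. It contributes at least $1/N$ if $x_i-x_l\ge d$ and $x_l\le x_k\le x_i$. Therefore
$$\Gamma\ge\frac1{N^3}\sum_{i,l,k\in R}f(x_i-x_l)\,\mathbf 1\{x_k\text{ lies weakly between }x_i\text{ and }x_l\}.$$
In any triple, the extreme pair has the largest value of $f$, and the third point lies between its members. Averaging over cyclic permutations of $(i,l,k)$ gives
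$$\Gamma\ge\frac{|R|}{3N^3}\sum_{i,l\in R}f(x_i-x_l)\ge\frac{\hat V-2}6.$$

Fix $\delta=\min\{1/2,\,1/(24C_1)\}$. Then
$$\mathbf E_jV_{j+1}\le(1-\delta/24)V_j+\delta/6.$$
This also holds if the bookkeeping has stopped. Since $V_0=1$,
$$\mathbf EV_j\le4\quad\text{for all }j.\tag{19}$$

**Step 5: losses are rare.** A cell that fails test $j$ is more than $n/100$ away from at least $N/4$ tested cells. By (19), the expected fraction of cells that fail is at most $16/\cosh(\beta n/100)\le Ce^{-c\sigma}$. By (14), a cell is lost during a round with probability at most $Ce^{-c\sigma}$.

Only rounds with $j\le2H/n$ can begin in $[0,H]$. By symmetry, each cell is therefore lost by time $H$ with probability
$$\pi\le C(1+H)e^{-c\sigma}.$$
A cell has no more bursts than ticks, so the Cauchy–Schwarz inequality gives $\mathbf EB(H)/N\le\pi+(1+H)\sqrt\pi$. By Markov's inequality,
$$\mathbf P(\zeta\le H)\le\big(\pi+(1+H)\sqrt\pi\big)/\delta.$$
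Let $\mathcal B_{il}$ be the event that $\zeta\le H$ or that $i$ or $l$ is lost by time $H$. Since $\sigma\ge C_0\log(2+H)$, we can choose $C_0$ so that $\mathbf P(\mathcal B_{il})\le(2+H)^{-4}$.

**Step 6: the error.** A counter is at most twice its number of ticks, so $\mathbf E\,c_i(t)^4\le C(1+H)^4$ for $t\le H$. By Cauchy–Schwarz, the event $\mathcal B_{il}$ contributes at most $C$ to $\mathbf E|c_i(t)-c_l(t)|^2$.

Outside this event, for $t\le H$ in round $j$,
$$|c_i(t)-c_l(t)|\le|x_i-x_l|+d+\bar\xi_i+\bar\xi_l.$$
Restrict the right side to the event that both cells enter test $j$. By (14), (19) and $x^2\le2\beta^{-2}\cosh\beta x$, its mean square, averaged over $i\ne l$, is at most $Cd^2$.

There are at most $1+2H/n$ relevant values of $j$. Each round occupies at most $\min\{2n,H\}$ of $[0,H]$, and the product of these two numbers is at most $5H$. Hence
$$\big\langle\mathbf E|c_i(t)-c_l(t)|^2\big\rangle\le Cd^2.$$
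Reduction modulo $T$ can only decrease distances, and $d\le C(s_*+\log(2+H))$. Restoring the unit of time proves the proposition. ∎
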